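# Optimal Placement of Perfect Sensors for Identifying Generic Autoregressive Networks from Corrupt Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrupt measurements create spurious links in a reconstructed network, and replacing a sensor appears to repair only its own neighborhood. We show that a few perfect sensors can repair the whole network, and we determine where they must be placed.

The network is an autoregressive process of known order, with independent driving noises and generic coefficients. All other streams are corrupted in unknown ways that may depend on one another. Each stream must be correlated with its own node. Its corruption must be linear in the mean or, for Gaussian networks, may be any stationary random function of that node's signal.

We give a necessary and sufficient graph condition under which exact second-order statistics determine a connected network, up to node gains, among all autoregressive models of the same order. The least number of perfect sensors is the number of source components plus the number of sink components. In particular, any two perfect sensors determine the directed graph and the dynamics of a strongly connected network, whatever its size.

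We also treat static Gaussian Markov random fields with random weights on $\Delta$-regular expanders of large girth. There, any $\Delta+2$ perfect sensors recover all links, except those joining two sensors, from polynomially many samples. About $\Delta/2$ sensors are necessary for weakly coupled fields.

## I. Introduction

The interactions in a power grid, a building or a neural circuit often have to be inferred from passive recordings. Most of these come from inexpensive sensors, which add noise, lose packets, quantize and keep poor time. Such sensors also share clocks, power supplies and communication channels, so their errors are dependent. High-fidelity sensors can be afforded at only a few nodes.

Subramanian, Lamperski and Salapaka [1] showed that a corrupt stream can turn its neighborhood into a clique of spurious links, and they proposed sensor placement as a direction for research. If every clique has to be removed by upgrading the node that causes it, then a ring of $N$ nodes needs $N$ perfect sensors. This article shows that, for generic dynamics of finite order, two are enough.

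### A. Related Work

With ideal data, the inverse power spectrum reveals the moral graph of a linear network [2]. When streams are corrupted independently, spurious links can only join nodes that are connected through corrupt nodes [1]. This bound gives no information once the corrupt nodes form one large cluster.

Exact recovery is known for radial bidirectional networks whose corrupt nodes are at least three hops from one another and from the leaves [3]. Static tree models can be recovered up to exchanges of leaves with their neighbors [4], [5]. General Gaussian models can be recovered up to a class that forgets the links inside each biconnected block [6]. All these works assume independent corruptions. Dependent disturbances have been treated when they have low rank and satisfy incoherence conditions [7], [8].

Instrumental variables remove additive sensor noise in networks of known topology [9]. Modal analysis similarly uses covariances with a few reference sensors [10]. These are the closest precedents for our use of perfect sensors, but they do not allow unknown sensor dynamics. To remove those dynamics we adapt the cross relation of blind channel identification [11]. Nonlinear sensors are handled by Bussgang's argument [12].

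Source and sink components govern input and output selection in structural systems theory [13], [14]. Disjoint paths govern the identifiability of known topologies [15]. Our static results use the known relation between generic ranks and disjoint paths [16], [17]. They also use a search for sparse relations, as in [18], and a row assignment step, as in [19].

### B. Our Contribution

We first describe a class of corruptions that allows arbitrary dependence between nodes. It contains the random state space models of [1] whenever their mean response is nonzero. For Gaussian networks it also contains nonlinear sensors with memory.

Next, we give a reconstruction procedure and a test on the observed statistics that certifies its output (Theorem 1). This step assumes a known order, but neither sparsity nor genericity.

The main result is Theorem 2. For every connected directed graph and almost all coefficients, it characterizes the placements that determine the network among all autoregressive models of the same order. The competing models may have correlated driving noises. This strengthens the sufficiency statement, and it is used in part of the necessity proof. Theorems 1 and 2 concern exact statistics, and we prove no finite-sample bound for them.

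Finally, we study static Gaussian fields of bounded degree. Under a connectivity condition, the number of sensors needed is governed by the degree (Theorem 3). For random weights we also bound the number of samples (Theorem 4).

### C. Paper Organization

Section II describes the networks and Section III the corruptions. Section IV solves the placement problem for linear time-invariant (LTI) networks. Section V treats Markov random fields. Section VI gives examples, and Section VII concludes. The two longer proofs are in the appendices.

### D. Notation

The node set is $V=\{1,\dots,N\}$, and $\bar X=V\setminus X$.

$M_{XY}$ is the submatrix of $M$ with rows $X$ and columns $Y$.

$w=z^{-1}$ is the unit delay.

$\Phi_{ab}(w)=\sum_\tau \mathbb E\big[a[t+\tau]b[t]^T\big]w^\tau$ is the cross-spectrum of zero-mean, jointly wide-sense stationary processes $a$ and $b$.

"Almost every" refers to Lebesgue measure.

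## II. Background on LTI Network Identification

### A. Graph Theoretic Preliminaries

**Definition 1 (Ancestors and Components).** In a directed graph, $\mathrm{An}(v)$ is the set of nodes with a directed path to $v$, including $v$. A *component* is a strongly connected component. It is a *source* if no link enters it, and a *sink* if no link leaves it. The graph is *connected* if its underlying undirected graph is connected.

A strongly connected graph has one source and one sink, which coincide.

### B. Dynamic Influence Model of Finite Order

**Definition 2 (Model of Order $p$).** A model of order $p\ge1$ is the stationary process

$$y[t]=\sum_{k=1}^pA_k\,y[t-k]+e[t],$$

where $e$ is white with covariance $Q\succ0$. We write

$$B(w)=I-\sum_{k=1}^pA_kw^k,\qquad \delta=\det B,\qquad T=B^{-1},$$

and require that $\delta$ have no root in $|w|\le1$. The spectrum of $y$ is

$$\Phi(w)=T(w)\,Q\,T(1/w)^T. \tag{1}$$

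Two models are *equivalent* if $A_k'=DA_kD^{-1}$ and $Q'=DQD$ for a constant invertible diagonal matrix $D$.

Equivalent models differ only in the units of their signals, and have the same graph. Since a sensor may have an unknown gain, equivalence is the best that one can ask for.

**Definition 3 (Network on a Graph).** A *network on* a directed graph $G$ is a model in which $Q=\mathrm{diag}(q_1,\dots,q_N)$, and $(A_k)_{ij}=0$ unless $i=j$ or $j\to i$. Its parameters are the remaining entries of the $A_k$ and the variances $q_i$.

This is the strictly causal, autoregressive case of the dynamic influence model of [1], [2], with the self-dynamics of each node written explicitly.

### C. Identification from Ideal Measurements

The spectrum $\Phi$ determines the $A_k$ and $Q$ through the Yule–Walker equations. It therefore determines the directed graph, and with it the moral graph. Our aim is to recover the same information when most streams are corrupt.

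## III. Uncertainty Description

### A. Admissible Corruptions

A *placement* is the set $S$ of nodes that carry perfect sensors. We refer to these nodes simply as sensors. The observed stream at node $v$ is $u_v$, and $u_s=y_s$ for $s\in S$. Put $\Psi=\Phi_{VS}$, and let $r_v$ be row $v$ of $\Psi$.

**Definition 4 (Admissible Corruption).** A corruption is *admissible* if $u$ and $y$ are jointly wide-sense stationary and, for each $v\notin S$,

$$P_v:=\Phi_{u_vy_S}=H_v\,r_v \tag{2}$$

on the unit circle. Here $H_v$ is a scalar, square-integrable function that is nonzero on a set of positive measure.

The functions $H_v$ are unknown and need not be rational. Nothing is assumed about the cross-spectra between corrupt streams.

**Lemma 1.** *Let $u$ and $y$ be jointly wide-sense stationary. Then (2) holds, with $H_v=\Phi_{u_vy_v}/\Phi_{vv}$, in each of the following cases.*

*(a) $u_v=h_v*y_v+n_v$, where $n_v$ is uncorrelated with $y$.*

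*(b) $y$ is Gaussian, and $u_v$ is conditionally independent of $y$ given the path $y_v[\cdot]$.*

*Proof.* Case (a) is immediate. In case (b), write $y_s=g*y_v+n$, where $g$ has transfer function $\Phi_{sv}/\Phi_{vv}$. The process $n$ is uncorrelated with $y_v$, hence independent of it. It is also conditionally independent of $u_v$ given $y_v$. So $n$ is independent of $u_v$, and $\Phi_{u_vy_s}=\Phi_{u_vy_v}\Phi_{vs}/\Phi_{vv}$. The function $H_v$ is square-integrable because $\Phi_{vv}$ is bounded above and below. ∎

In both cases, the corruption is admissible as soon as each $u_v$ is correlated with $y_v$ at some lag.

### B. Data Corruption Examples

*1) Delays, Packet Drops and Noise:* The random state space models of [1], driven independently of $y$, satisfy $\mathbb E[u_v\mid y]=h_v*y_v$. They fall under case (a), even if all nodes share one jittering clock, lose packets together, or have correlated noise.

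*2) Nonlinear Sensors:* One-bit quantization, saturation and event-triggered reporting fall under case (b). So do their compositions with delays, drops and noise.

*3) Excluded Cases:* We do not allow crosstalk, in which $u_v$ picks up the signal of another node. Pure disinformation has $H_v=0$ and is discussed in Remark 2.

### C. Sufficient Placements

**Definition 5 (Sufficient Placement).** A placement is *sufficient* for a network of order $p$ if the following holds. Whenever the network and another model of order $p$ produce the same second-order statistics of $u$ under admissible corruptions, the two are equivalent.

The other model may have any graph and any covariance $Q'\succ0$. By Cholesky factorization, this is the same as allowing it independent noises and instantaneous links.

**Lemma 2.** *Suppose that two models satisfy $\Psi'=F\Psi$, where $F$ is diagonal, each $F_v$ is a nonzero rational function with real coefficients, and $F_s=1$ for $s\in S$. Then they produce the same spectrum of $u$ under suitable admissible corruptions.*

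*Proof.* Write $F_v=H_v/H_v'$ with real polynomials, taking $H_s=H_s'=1$ on $S$. On the unit circle, $E=H\Phi H^*-H'\Phi'H'^*$ is bounded and Hermitian. Its columns in $S$ vanish, and hence so do its rows in $S$.

Filter the two models by $H$ and $H'$. On $\bar S$, add independent noises with spectra $cI$ and $cI+E_{\bar S\bar S}$, respectively, where $c$ is large. ∎

In particular, without perfect sensors any two models can be confused.

## IV. Sensor Placement for Perturbed LTI Systems

### A. Example: Two Sensors in a Feedback Network

Let $S=\{1,2\}$. The unknown response of stream $v$ cancels in the ratio

$$\frac{\Phi_{u_vy_1}}{\Phi_{u_vy_2}}=\frac{\Phi_{v1}}{\Phi_{v2}}=\frac{n_{v1}}{n_{v2}},\qquad n_{vs}(w)=\delta(w)\delta(1/w)\Phi_{vs}(w).$$

The $n_{vs}$ are Laurent polynomials with exponents between $-(N-1)p$ and $(N-1)p$. Suppose that $n_{v1}$ and $n_{v2}$ attain these exponents and have no common root. Then their ratio determines both, up to one constant. The two sensors thus calibrate stream $v$, however far away it is.

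In a general graph some roots are shared, and one must also use the residues of $\Phi_{SS}$.

### B. Determining the Network from Corrupted Data Streams

The first condition on the data is the following.

**(C1)** $\Phi_{SS}$ has $2Np$ distinct poles in $\mathbb C\setminus\{0\}$.

Every such pole is a root of $\delta(w)\delta(1/w)$. So (C1) forces $\delta$ to have $Np$ simple roots.

**Lemma 3.** *Suppose that $\delta$ has $Np$ simple roots.*

*(a) $\Phi=O(w^p)$ as $w\to0$, and $\Phi=O(w^{-p})$ as $w\to\infty$.*

*(b) At a root $\lambda$, the residue of $T$ is $x\xi^T$, where $x,\xi\ne0$, $B(\lambda)x=0$ and $\xi^TB(\lambda)=0$. The poles of $\Phi$ are simple, and*

$$\operatorname{Res}_\lambda\Phi=x\eta^T,\qquad \operatorname{Res}_{1/\lambda}\Phi=-\lambda^{-2}\eta x^T,\qquad \eta=T(1/\lambda)Q\xi. \tag{3}$$

*(c) The $Np$ vectors $(\lambda x,\lambda^2x,\dots,\lambda^px)$ form a basis of $\mathbb C^{Np}$. The vectors $x$ span $\mathbb C^N$, and so do the vectors $\xi$.*

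*Proof.* Since $\delta$ has degree $Np$, the matrix $A_p$ is invertible, and (a) follows from (1).

At a simple root, the adjugate of $B$ has rank one. Also $T$ is regular at $1/\lambda$, because $|\lambda|>1$. This gives (b).

The vectors in (c) are eigenvectors of the block companion matrix of $B$, with distinct eigenvalues $1/\lambda$. The same argument applies to $B^T$. ∎

Under (C1), the residue of $\Phi_{SS}$ at each pole $\mu$ has rank one. Let $\rho_\mu$ span its row space. Let $\mathcal M$ be the space of rational rows $r=(r^s)_{s\in S}$ such that:

- $r=O(w^p)$ at $0$ and $r=O(w^{-p})$ at $\infty$;
- the poles of $r$ are simple and lie among those of $\Phi_{SS}$;
- the residue of $r$ at each pole $\mu$ is a multiple of $\rho_\mu$.

This space has finite dimension and is determined by $\Phi_{SS}$. For $v\notin S$, put

$$\mathcal M_v=\{r\in\mathcal M:\ P_v^s\,r^{s'}=P_v^{s'}r^s\text{ on the unit circle, for all }s,s'\in S\}.$$

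It is found from the observed covariances by solving linear equations. The second condition is the following.

**(C2)** $\dim\mathcal M_v=1$ for every $v\notin S$.

**Theorem 1.** *Suppose that the observed statistics satisfy (C1) and (C2). Then all models of order $p$ that produce them under admissible corruptions are equivalent. One of them is obtained as follows.*

1. *Form $\Psi$ from the rows of $\Phi_{SS}$ and one nonzero element, with real coefficients, of each $\mathcal M_v$.*
2. *Solve the equations $B(\lambda)\operatorname{Res}_\lambda\Psi=0$, over the poles with $|\lambda|>1$, for $A_1,\dots,A_p$.*
3. *Solve $B(w)\Psi(w)=Q\,T_{SV}(1/w)^T$ for $Q$.*

*Proof.* Take any model that produces the statistics. Lemma 3 applies to it. By (C1) and (3), $x_S\ne0$ and $\eta_S\neq0$ at every root, and we may take

$$\rho_\lambda=\eta_S^T,\qquad \rho_{1/\lambda}=x_S^T. \tag{4}$$

Thus $r_v\in\mathcal M$, and (2) gives $r_v\in\mathcal M_v$. The residue of $r_v$ at $\lambda$ is $x_v\eta_S^T$. Since the vectors $x$ span $\mathbb C^N$, we have $r_v\ne0$.

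By (C2), each $r_v$ is therefore determined up to a nonzero real constant. After rescaling the nodes, the model has the matrix $\Psi$ formed in step 1.

The equations of step 2 read $\sum_kA_k\lambda^kx=x$. The model satisfies them, and Lemma 3(c) shows that their solution is unique.

The equation of step 3 follows from (1). If $Q$ and $Q'$ both satisfy it, taking residues at $1/\lambda$ gives $(Q-Q')\xi x_S^T=0$. The vectors $\xi$ span $\mathbb C^N$, so $Q=Q'$. ∎

### C. Optimal Placement

**Definition 6 (Anchoring Placement).** A placement $S$ *anchors* $G$ if the following hold.

**(P1)** Every source and every sink contains a sensor.

**(P2)** If a source has at least two nodes and exactly one sensor, then one of its other nodes has a child outside the source.

The next theorem is the main result.

**Theorem 2.** *Let $G$ be a connected directed graph with $N\ge2$ nodes, let $p\ge1$, and let $S\subseteq V$. For almost every network of order $p$ on $G$, the following hold.*

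*(i) If $S$ anchors $G$, then (C1) and (C2) hold under every admissible corruption. Hence $S$ is sufficient.*

*(ii) If $S$ does not anchor $G$, then $S$ is not sufficient.*

*Proof.* Part (i) is proved in Appendix A. For part (ii), we construct an inequivalent model to which Lemma 2 applies. We may assume that all free coefficients are nonzero.

*A sink has no sensor.* Change $q_v$ for one node $v$ of that sink. Since $T_{Sv}=0$, the matrix $\Psi$ is unchanged. An equivalence would require $DA_kD^{-1}=A_k$. As $G$ is connected, $D$ would be a multiple of $I$. Such a matrix cannot change only one variance.

*Every sink has a sensor, but a source $U$ has none.* Then some link leaves $U$. Put $y_U'[t]=y_U[t-1]$ and $y'_{\bar U}=y_{\bar U}$. This process satisfies

$$J\begin{bmatrix}B_{UU}&0\\ w^{-1}B_{\bar UU}&B_{\bar U\bar U}\end{bmatrix}y'=J\begin{bmatrix}w\,e_U\\ e_{\bar U}\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\(A_1)_{\bar UU}&I\end{bmatrix}.$$

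The matrix on the left is a polynomial of degree at most $p$. It equals $I$ at $w=0$ and has determinant $\delta$. The right side is white with covariance $JQJ^T$, which is not diagonal. So $y'$ is an inequivalent model. It satisfies $\Psi'=F\Psi$, with $F_v=w$ on $U$ and $F_v=1$ elsewhere.

*A source $U$ violates (P2).* Let $s$ be its sensor, and take $v\in U\setminus\{s\}$. Every signal outside $U$ is a filtered version of $y_s$ plus a term uncorrelated with $y_U$. Hence

$$r_v=(\Phi_{vs}/\Phi_{ss})\,r_s.$$

Here $\Phi_{vs}\not\equiv0$ for almost every network. Indeed, $w^p\Phi_{vs}$ tends to $-(A_p^{-1})_{vs}q_s$ at infinity, which is nonzero by Lemma 5(b) of Appendix A.

Replace $y_v$ by $y_v+cy_s$, with $c\neq0$. The result is a model of order $p$ whose noise covariance is not diagonal. Row $v$ of $\Psi$ is multiplied by $1+c\,\Phi_{ss}/\Phi_{vs}$, which is a nonzero function for all but at most one $c$. ∎

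**Corollary 1.** *In the setting of Theorem 2, the least size of a sufficient placement is*

$$\#\{\text{sources}\}+\#\{\text{sinks}\}.$$

*If $G$ is strongly connected, then every pair of nodes is sufficient and no single node is.*

*Proof.* If $G$ is strongly connected, anchoring means $|S|\ge2$.

Otherwise no component is both a source and a sink, so (P1) gives the lower bound. To attain it, put one sensor in each sink and in each one-node source. Every other source has a node with a child outside it. Put the sensor at a different node of that source. ∎

**Remark 1.** Conditions (C1) and (C2) involve only observed statistics. So one can check that enough sensors have been installed without knowing $G$. By Theorem 1, this check never accepts wrongly for a model of order $p$. By Theorem 2, it accepts every sufficient placement for almost every connected network.

**Remark 2.** Appendix A proves $\dim\mathcal M_v=1$ separately for each $v$. If some streams have $H_v=0$, the rows $r_v$ of all other nodes are still recovered, up to gains. By (3), these rows determine the residues of $\Phi$ on those nodes. Since $\Phi$ vanishes at infinity, they determine the joint spectrum of those nodes.

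## V. Sensor Placement for Perturbed Markov Random Fields

Static data have no poles to exploit. We show that a bounded number of sensors can still suffice, and that the number now depends on the degree.

### A. Background on Gaussian Fields

Let $y\sim\mathcal N(0,\Sigma)$, where $K=\Sigma^{-1}$ is supported on an undirected graph $G$ of maximum degree at most $\Delta$. Let $N[v]$ consist of $v$ and its neighbors. Let $\partial X$ be the set of nodes outside $X$ that have a neighbor in $X$.

For $v\notin S$, the reading $u_v$ is square-integrable, correlated with $y_v$, and conditionally independent of $y$ given $y_v$. The corruptions may depend on one another. As in Lemma 1,

$$P:=\mathbb E[u\,y_S^T]=H\,\Sigma_{VS},$$

where $H=\mathrm{diag}(h_v)$ is invertible and $h_s=1$ on $S$.

The matrix $\tilde K=H^{-1}KH^{-1}$ is positive definite, has the same graph as $K$, and satisfies $\tilde KP=I_{VS}$. So, for $v\notin S$, row $v$ of $\tilde K$ is a linear dependency among the rows of $P$, supported on $N[v]$.

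**Definition 7 (Well-Linked Placement).** A placement $S$ is *well linked* if $|\partial Y|\ge\Delta+1$ for every $Y\subseteq\bar S$ with $|Y|\ge2$. A set $X$ is *free* if $|X|\le\Delta+1$ and $X$ contains no $N[v]$ with $v\notin S$.

### B. Removing Erroneous Links

**Lemma 4.** *Let $S$ be well linked. Every free set $X$ is joined to $S$ by $|X|$ vertex-disjoint paths. For almost every $K$, the rows of $P$ indexed by $X$ are independent.*

*Proof.* Suppose that there are no such paths. By Menger's theorem, a set $C$ with $|C|<|X|$ meets every path from $X$ to $S$.

Let $Y$ be the set of nodes reachable from $X\setminus C$ without entering $C$. Then $Y\subseteq\bar S$ and $\partial Y\subseteq C$. So $Y$ is a single node $v$. It follows that $C=X\setminus\{v\}$ and $N[v]\subseteq X$, a contradiction.

Let the paths end in $S'\subseteq S$, and let $R$ be the set of nodes on none of them. Jacobi's identity gives

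$$\det\Sigma_{XS'}=\pm\det K_{V\setminus S',\,V\setminus X}\,/\det K. \tag{5}$$

Regard the numerator as a polynomial in the weights of the path links. Consider the terms that use each of these weights exactly once.

On a path $v_0,\dots,v_m$ with $v_0\in X$, the node $v_0$ is not a column. So the first weight must be taken in position $(v_0,v_1)$. This uses column $v_1$, so the next weight must be taken in position $(v_1,v_2)$, and so on.

The product of the path weights therefore has coefficient $\pm\det K_{RR}\ne0$. Hence the numerator is a nonzero polynomial. ∎

**Theorem 3.** *(i) Let $S$ be well linked. For almost every $K$ on $G$ and every corruption as above, the following holds. Every Gaussian field of maximum degree at most $\Delta$ that yields the same $P$, under some such corruption, has the same neighbors as $G$ at each node outside $S$.*

*(ii) Suppose that more than $N|S|$ links have an end outside $S$. Suppose also that $K$ is nonzero on every link and that $2\sum_{j\ne i}|K_{ij}|<K_{ii}$ for all $i$. Then a field on a subgraph missing one of these links yields the same law of $u$, under suitable corruptions of the two fields.*

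*Proof.* (i) For distinct $v,v'\notin S$ we have $|N[v]\cup N[v']|\ge\Delta+3$. So a set of at most $\Delta+1$ nodes contains at most one $N[v]$ with $v\notin S$, and it becomes free when $v$ is removed.

By Lemma 4, every dependency with at most $\Delta+1$ nonzero entries is then a multiple of one row $\tilde K_{vV}$ with $v\notin S$.

Let $\tilde K'$ belong to the other field. Its rows outside $S$ are independent dependencies of this kind. Hence $\tilde K'_{vV}=c_v\tilde K_{\pi(v)V}$ for a permutation $\pi$ of $\bar S$.

Every positive definite matrix $W$ satisfies $|W_{ij}|<\sqrt{W_{ii}W_{jj}}$ for $i\ne j$. So, unless $\pi$ is the identity,

$$\prod_{v\notin S}|W_{v\pi(v)}|<\prod_{v\notin S}W_{vv}. \tag{6}$$

Applying (6) to $\tilde K'$ and dividing by $\prod|c_v|$ gives the reverse of (6) for $\tilde K$. Thus $\pi$ is the identity.

(ii) Counting dimensions gives a nonzero symmetric $E$, supported on the stated links, with $E\Sigma_{VS}=0$. Choose $t$ of least modulus such that $K'=K+tE$ vanishes on a link. Then $|tE_{ij}|\le|K_{ij}|$ for all $i,j$. So $K'$ is strictly diagonally dominant, hence positive definite.

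Its inverse satisfies $\Sigma'_{VS}=\Sigma_{VS}$. On $\bar S$, add independent Gaussian noises with covariances $cI$ and $cI+(\Sigma-\Sigma')_{\bar S\bar S}$, respectively, where $c$ is large. The two observed laws agree. ∎

For a large $\Delta$-regular graph, the counting condition in (ii) holds whenever $|S|<\Delta/2$.

**Theorem 4.** *Let $S$ be well linked, and suppose that each system of paths in Lemma 4 can be chosen with at most $L$ links in total. Assume the following, for some $M\ge1$.*

- *The diagonal of $K$ is fixed, and the link weights are independent with densities at most $M$.*
- *$M^{-1}I\preceq K\preceq MI$ almost surely.*
- *$|h_v|\ge1/M$ and $\mathbb E u_v^4\le M$ for all $v\notin S$.*

*There is a constant $C=C(\Delta,M)$ such that, for $0<\alpha<1$,*

$$n\ge\big(C^{L+1}N^{\Delta+1}/\alpha\big)^{17}$$

*independent samples suffice to find the neighbors of all nodes outside $S$. The probability of success, over the weights and the samples, is at least $1-\alpha$. The running time is polynomial in $n$.*

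**Corollary 2.** *Fix $\Delta\ge3$ and $\gamma>0$. Let $G$ be $\Delta$-regular with girth greater than $\Delta+\Delta/\gamma$, and suppose that $|\partial X|\ge\gamma|X|$ whenever $|X|\le N/2$. Then every placement of $\Delta+2$ sensors is well linked, with $L=O(\log N)$. For fixed $M$, the sample size in Theorem 4 is therefore polynomial in $N/\alpha$.*

Both are proved in Appendix B.

## VI. Examples

The following examples apply Corollary 1 to generic networks of known order.

### A. Star Topology

In the broadcast star of [1], the hub is a source and every leaf is a sink. So every node needs a perfect sensor. If the leaves also feed back to the hub, any two sensors suffice. They may both sit at leaves, while the hub stays corrupt.

### B. Chain and Ring Topologies

A directed chain needs one sensor at each end and no others. With the whole interior corrupt, the perturbed graph of [1] is complete. Yet the same data determine the chain and its dynamics. On a directed ring, any two nodes will do.

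## VII. Conclusion

A perfect sensor serves as a reference for distant streams as well as its own. For generic connected autoregressive networks of known order, under admissible corruptions, the exact cost of identification is one sensor per source and one per sink. For static Gaussian fields on regular expanders of large girth, it is proportional to the degree.

Two questions remain open. The procedure of Theorem 1 extracts $2Np$ poles from a few signals, so we expect it to be poorly conditioned for large $N$. The trade-off between the number of sensors and the record length is not known. Also, Remark 1 says when to stop adding sensors to an unknown graph, but not which node to choose next.

## Appendix A: Proof of Theorem 2(i)

We first choose the $A_k$ generically, and then the variances. For $X\subseteq V$, write $\delta_X=\det B_{XX}$. If $U=\mathrm{An}(v)$, then $B_{U\bar U}=0$, and so

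$$T_{UU}=B_{UU}^{-1},\qquad T_{U\bar U}=0,\qquad\delta=\delta_U\,\delta_{\bar U}. \tag{7}$$

Call $w\ne0$ *ordinary* if every minor of $B$ that vanishes at $w$ vanishes identically. At an ordinary point, $T$ is finite, and every entry of $T$ that is not identically zero is nonzero.

**Lemma 5.** *For almost every choice of $A_1,\dots,A_p$ on $G$, the following hold.*

*(a) Each $\delta_X$ has $p|X|$ distinct roots.*

*(b) If there is a path from $j$ to $i$ inside $X$, then $(B_{XX}^{-1})_{ij}\not\equiv0$. If there is a path from $j$ to $i$, then $(A_p^{-1})_{ij}\ne0$.*

*(c) For every $w\neq0$, at least one of $w$ and $1/w$ is ordinary.*

*(d) If $B(\lambda)x=0$, then the support of $x$ contains all children of its nodes.*

*(e) If $j\in U=\mathrm{An}(v)$, then $T_{vj}$ is nonzero at every root of $\delta_{\bar U}$.*

*Proof.* (a) The leading coefficient and the discriminant of $\delta_X$ are polynomials in the parameters. Both are nonzero for a suitable diagonal $B$.

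(b) The relevant cofactors are polynomials in the parameters. They are nonzero when only the diagonal and the links of one simple path are kept.

(c) Replacing each $A_k$ by $t^kA_k$, with $t>0$, divides the finitely many non-ordinary points by $t$. So, for fixed $A_k$, property (c) fails for only finitely many $t$. Each such scaling is an invertible linear map of the parameters. By Fubini's theorem, (c) fails on a null set.

(d) Let $X$ be the support of $x$. Then $B_{XX}(\lambda)x_X=0$. By (a), the block $B_{XX}$ allows only finitely many pairs $(\lambda,x_X)$, up to scaling of $x_X$.

Suppose that $j\in X$ has a child $i\notin X$. Then also $B_{iX}(\lambda)x_X=0$. In this equation $(A_1)_{ij}$ has coefficient $-\lambda x_j\neq0$, and it does not occur in $B_{XX}$. So only finitely many values of it are excluded once the other parameters are fixed.

(e) By (b) and (7), $T_{vj}$ is a nonzero rational function that depends only on $B_{UU}$. Apply the scaling of (c) to the block $B_{\bar U\bar U}$ alone. ∎

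Fix stable $A_1,\dots,A_p$ with these properties, and let $S$ anchor $G$. By (P1), every node has a path to a sensor and a path from a sensor. Hence

$$T_{Sj}(w)\ne0\quad\text{for every node $j$ and every ordinary $w$.} \tag{8}$$

A root $\lambda$ of $\delta$ is not ordinary, so $1/\lambda$ is ordinary. Below we discard finitely many null sets of $q=(q_1,\dots,q_N)$. None of them depends on the corruption.

**Proof of (C1).** Let $\lambda$ be a root of $\delta$, with $x,\xi,\eta$ as in Lemma 3. By Lemma 5(d), $x_S\ne0$. Also

$$\eta_S=\sum_jq_j\,\xi_j\,T_{Sj}(1/\lambda),$$

which is a nonzero linear function of $q$ by (8). So for almost every $q$, (3) shows that both $\lambda$ and $1/\lambda$ are poles of $\Phi_{SS}$.

**Proof of (C2).** Fix $v\notin S$ and put $U=\mathrm{An}(v)$. Choose a source contained in $U$, and a sensor $s$ in that source. We claim that

$$\text{some }l\in U\setminus\{s\}\text{ has a path, avoiding }s,\text{ to a sensor }s'. \tag{9}$$

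If $v$ lies outside the source, take $l=v$, since no path enters a source. If the source has a second sensor, take it as both $l$ and $s'$. Otherwise the source contains $v$ and exactly one sensor. Then (P2) gives a node $l\ne s$ with a child outside the source, and this child has a path to a sensor. This proves (9).

The proof of Theorem 1 showed, from (C1) alone, that $r_v$ is a nonzero element of $\mathcal M_v$. Since $H_v\ne0$ on a set of positive measure, every element of $\mathcal M_v$ has the form $Fr_v$ with $F$ rational. We show that $F$ has no pole on the Riemann sphere. It is then constant, which proves (C2).

*Step 1: the points $0$ and $\infty$.* By (1),

$$\lim_{w\to\infty}w^pr_v=-(A_p^{-1})_{vS}\,Q_{SS},\qquad \lim_{w\to0}w^{-p}r_v=-q_v\big((A_p^{-1})_{Sv}\big)^T.$$

Both limits are nonzero by Lemma 5(b). Since $Fr_v\in\mathcal M$, the function $F$ is finite at both points.

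*Step 2: points $w\ne0$ with $\delta(w)\delta(1/w)\ne0$.* It suffices to show that $r_v$ vanishes at none of these points. Write

$$r_v(w)=\sum_{j\in U}q_j\,m_j(w),\qquad m_j(w)=T_{vj}(w)\,T_{Sj}(1/w)^T.$$

At each such point, some $m_j(w)$ is nonzero. If $1/w$ is ordinary, choose $j$ with $T_{vj}(w)\ne0$ and use (8). If $w$ is ordinary, choose $j$ with $T_{sj}(1/w)\ne0$. Then $j\in U$, so $T_{vj}(w)\neq0$. Thus any single point is a zero of $r_v$ only for a null set of $q$.

Now consider the minor of the two rows $m_s,m_l$ in the coordinates $s,s'$. It equals

$$T_{vs}(w)\,T_{vl}(w)\,\big(T_{ss}T_{s'l}-T_{sl}T_{s's}\big)(1/w).$$

With $X=V\setminus\{s\}$, block inversion gives

$$T_{ss}T_{s'l}-T_{sl}T_{s's}=T_{ss}\,(B_{XX}^{-1})_{s'l}.$$

So the minor is not identically zero, by (9) and Lemma 5(b). Its finitely many zeros are covered by the previous paragraph.

At all other points, the equation $r_v(w)=0$ expresses $q_s$ and $q_l$ as rational functions of $w$ and the other $N-2$ variances. Any $N$ rational functions of $N-1$ variables satisfy a nontrivial polynomial relation. So these $q$ also form a null set.

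*Step 3: a root $\lambda$ of $\delta$.* If $x_v\neq0$, then $r_v$ has a pole at $\lambda$ by (3). The poles of $Fr_v$ are simple, so $F$ is finite there.

Suppose that $x_v=0$. Then $x_U=0$ by Lemma 5(d). Hence $\delta_{\bar U}(\lambda)=0$, and so $\delta_U(\lambda)\neq0$. It follows that $\xi_j\ne0$ for some $j\notin U$. This node has a path to a sensor $s''$, and $s''\notin U$.

The minor of the two rows $r_v(\lambda)$ and $\eta_S^T$ in the coordinates $s,s''$ is

$$\det\left(\begin{bmatrix}T_{vV}(\lambda)\\ \xi^T\end{bmatrix}Q\begin{bmatrix}T_{sV}(1/\lambda)\\ T_{s''V}(1/\lambda)\end{bmatrix}^T\right).$$

By (7), $T_{vj}\equiv T_{sj}\equiv0$. The Cauchy–Binet formula therefore shows that the coefficient of $q_sq_j$ is

$$T_{vs}(\lambda)\;\xi_j\;T_{ss}(1/\lambda)\;T_{s''j}(1/\lambda).$$

This is nonzero by Lemma 5(b) and (e), since $1/\lambda$ is ordinary. So for almost every $q$, the row $r_v(\lambda)$ is not a multiple of $\rho_\lambda=\eta_S^T$. A pole of $F$ at $\lambda$ would give $Fr_v$ either a multiple pole or a residue that is not allowed in $\mathcal M$.

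*Step 4: the reciprocal $1/\lambda$ of a root.* If $\xi_U\ne0$, then

$$\eta_v=\sum_{j\in U}q_j\,T_{vj}(1/\lambda)\,\xi_j$$

is nonzero for almost every $q$. So $r_v$ has a pole at $1/\lambda$, and $F$ is finite there.

Suppose that $\xi_U=0$. Then $\eta_v=0$, so $r_v$ is regular at $1/\lambda$. Also $\delta_{\bar U}(\lambda)=0$, so $B_{UU}(\lambda)$ is invertible and $x_U=0$. By (4), coordinate $s$ of $\rho_{1/\lambda}$ is zero. But coordinate $s$ of $r_v(1/\lambda)$ is

$$\sum_{j\in U}q_j\,T_{vj}(1/\lambda)\,\big(B_{UU}(\lambda)^{-1}\big)_{sj},$$

which is nonzero for almost every $q$. So $r_v(1/\lambda)$ is not a multiple of $\rho_{1/\lambda}$. As in Step 3, $F$ is finite at $1/\lambda$.

The four steps cover the Riemann sphere. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Here $C$ denotes a constant that depends only on $\Delta$ and $M$, and may grow from line to line. Let $P_X$ denote the rows of $P$ indexed by $X$.

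*Anticoncentration.* Let $a\in[-M,M]$ have density at most $M$. Let $b_0,b_1$ be complex, with $\max(|b_0|,|b_1|)=1$. Then $\mathbb E|b_0+b_1a|^{-1/2}\le C$. Indeed, if $|b_1|\le1/(2M)$, the modulus is at least $1/2$. Otherwise it is at least $|a-a_0|/(2M)$ for a real $a_0$.

Factoring a quadratic and applying the Cauchy–Schwarz inequality now gives

$$\mathbb E|c_0+c_1a+c_2a^2|^{-1/4}\le C|c_1|^{-1/4}.$$

The numerator in (5) has degree at most two in each path weight. Apply this bound to the path weights one at a time, with the other weights fixed. The coefficient left at the end is $\pm\det K_{RR}$.

Fischer's inequality gives $\det K\le M^{L+\Delta+1}\det K_{RR}$. Hence

$$\mathbb E|\det\Sigma_{XS'}|^{-1/4}\le C^{L+1}.$$

There are at most $N^{\Delta+1}$ nonempty free sets. Apply Markov's inequality, and use $\|\Sigma\|\le M$ and $|h_v|\ge1/M$. With probability at least $1-\alpha/2$, every free $X$ satisfies

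$$\|c^TP_X\|\ge\theta\|c\|\ \text{ for all }c,\qquad\theta=\big(\alpha\,C^{-L-1}N^{-\Delta-1}\big)^4. \tag{10}$$

*Estimation.* The sample average $\hat P$ satisfies $\mathbb E\|\hat P-P\|_F^2\le CN^2/n$. Let $\kappa>0$ be a small constant depending on $\Delta$ and $M$. For the stated $n$, with a large enough constant, we have $\|\hat P-P\|\le\kappa\theta^2$ with probability at least $1-\alpha/2$.

List the minimal sets $X$, of size at most $\Delta+1$, for which some unit vector $\hat c$ satisfies $\|\hat c^T\hat P_X\|<\theta/2$. By (10), these are exactly the sets $N[v]$ with $v\notin S$. For each of them, keep the minimizing $\hat c$.

Let $c$ be the true unit dependency on $N[v]$. Every proper subset of $N[v]$ is free, and the rows of $P$ have norm at most $C$. So (10) shows that every entry of $c$ has modulus at least $\theta/C$. It also shows that the second smallest eigenvalue of $P_XP_X^T$ is at least $\theta^2$.

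Since $\|\hat c^TP_X\|\le2\kappa\theta^2$, the vector $\hat c$ lies within $4\kappa\theta$ of $\pm c$. For small $\kappa$, each of its entries therefore has relative error at most $\epsilon=1/(4M^2)$.

*Assignment.* Assign the vectors $\hat c$ bijectively to the nodes of $\bar S$, so as to maximize the product of the moduli of their entries at the assigned nodes. This is a weighted bipartite matching problem.

The spectral bounds give $|K_{ij}|\le(1-M^{-2})\sqrt{K_{ii}K_{jj}}$ for $i\ne j$. An assignment that misplaces $m\geq1$ vectors thus multiplies the product by at most

$$\Big((1-4\epsilon)\,\frac{1+\epsilon}{1-\epsilon}\Big)^m<1.$$

So each $N[v]$ is assigned to $v$. ∎

*Proof of Corollary 2.* Suppose that $Y\subseteq\bar S$ has $|Y|\ge2$ and $|\partial Y|\le\Delta$. The set $Y'=V\setminus(Y\cup\partial Y)$ contains at least two sensors, and $\partial Y'\subseteq\partial Y$.

Let $X$ be the smaller of $Y$ and $Y'$. Expansion gives $|X|\le\Delta/\gamma$. By the girth condition, $X\cup\partial X$ spans a forest. Counting its links gives $|\partial X|\ge(\Delta-2)|X|+2>\Delta$, a contradiction. So $S$ is well linked.

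To bound $L$, construct the paths by shortest augmentations in the usual flow network. In it, each node is split into an entry and an exit joined by an arc of capacity one. Suppose that the current paths cover $m$ nodes and that an augmentation exists.

Let $X_k$ be the set of uncovered nodes whose entry is reached in $k$ steps of breadth-first search in the residual network. Until it reaches the terminal, the search gains a vertex at every step. So $|X_k|\ge2m/\gamma$ after $O(m+1)$ steps. From then on, as long as $|X_k|\le N/2$,

$$|X_{k+2}|\ge(1+\gamma)|X_k|-m\ge(1+\gamma/2)|X_k|.$$

Within $O(m+\log N)$ steps, the search therefore reaches the terminal or more than $N/2$ uncovered nodes. The same holds for the backward search from the terminal. So there is an augmenting path of length $O(m+\log N)$. At most $\Delta+1$ augmentations are needed, which gives $L=O(\log N)$. ∎

## References

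[1] V. R. Subramanian, A. Lamperski, and M. V. Salapaka, "Network structure identification from corrupt data streams," arXiv:2006.04690, 2020.

[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] V. R. Subramanian *et al.*, "Topology learning in radial dynamical systems with unreliable data," arXiv:2009.13458, 2020.

[4] A. Katiyar, J. Hoffmann, and C. Caramanis, "Robust estimation of tree structured Gaussian graphical model," arXiv:1901.08770, 2019.

[5] M. Casanellas, M. Garrote-López, and P. Zwiernik, "Robust estimation of tree structured models," arXiv:2102.05472, 2021.

[6] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy, "Robust model selection of Gaussian graphical models," arXiv:2211.05690, 2022.

[7] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, 2012.

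[8] C. Peng and X. Shen, "Robust latent variable graphical models: Exact recovery and fundamental limits," arXiv:2610.27010, 2026.

[9] A. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, "Errors-in-variables identification in dynamic networks: Consistency results for an instrumental variable approach," *Automatica*, vol. 62, 2015.

[10] B. Peeters and G. De Roeck, "Reference-based stochastic subspace identification for output-only modal analysis," *Mech. Syst. Signal Process.*, vol. 13, 1999.

[11] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[12] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Research Laboratory of Electronics, Tech. Rep. 216, 1952.

[13] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

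[14] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[15] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[16] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[17] S. Sullivant, K. Talaska, and J. Draisma, "Trek separation for Gaussian graphical models," *Ann. Statist.*, vol. 38, 2010.

[18] D. Hayden, Y. H. Chang, J. Gonçalves, and C. J. Tomlin, "Sparse network identifiability via compressed sensing," *Automatica*, vol. 68, 2016.

[19] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen, "A linear non-Gaussian acyclic model for causal discovery," *J. Mach. Learn. Res.*, vol. 7, 2006.
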